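# A Short Proof of the Limit Theorems for Firth-Penalized Fold-Change Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Clausen, Teichman and Willis estimate fold changes from outcomes with unknown sample and category scalings by maximizing a Firth-penalized multinomial likelihood. Their main result is that the estimator is consistent and asymptotically normal, under any smooth identifiability constraint, when only the mean model is correct. We prove this from one elementary inequality for the information matrix, which controls the likelihood and the penalty together on the whole parameter space. The law of large numbers and the central limit theorem are then needed only at the true parameter. No uniform law of large numbers or general M-estimation theorem is used. The argument also gives eventual existence and almost sure convergence, and it applies to every stationary point. We show by example that the published claim of a positive definite limiting covariance requires a nondegeneracy condition, and we supply one. We also give a direct proof of the accompanying efficiency theorem.

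## 1 Introduction

Sequencing measures microbial abundances only up to an unknown factor for each sample and another for each taxon. Clausen et al. (2024) show that centered log fold changes can nevertheless be estimated without a parametric model for the counts. Their main result, Theorem 3, gives consistency and asymptotic normality of the centered estimates, and rests on their Theorems 1 and 2. The proof identifies the maximizer of a population criterion, applies a Glivenko–Cantelli theorem on a compact set, and argues that the penalized estimator nearly maximizes the unpenalized likelihood. It then invokes Theorems 5.7 and 5.23 of van der Vaart (1998), the second of which depends on empirical process theory. In this paper we replace all of these steps with one deterministic lemma.

Related estimators have been analyzed in several ways. Without the penalty, the estimator is the fixed effects Poisson estimator, whose validity under a mean assumption alone is due to Wooldridge (1999). Hjort and Pollard (1993) give short proofs for concave criteria, but the penalized criterion need not be concave. For binary responses, Kosmidis and Firth (2021) prove finiteness of the penalized estimate. Sterzinger and Kosmidis (2023) bound the gradient of the penalty and then apply general limit theorems under the regularity conditions of maximum likelihood. Afiaz and Rahman (2026) and Touloumis (2026) argue similarly for penalized estimating equations. These limit results require both a bound on the penalty and a separate theory for the unpenalized criterion.

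Our simplification is that one inequality does both jobs, because the penalty is the log determinant of the matrix that measures the curvature of the likelihood. The inequality itself is known. It is the Hessian comparison of self-concordant analysis (Bach, 2010, Proposition 1), and its derivation from the variational formula for a variance appears in Micaletto (2026). Integrated forms are used to localize ridge-penalized estimators by Marteau-Ferey et al. (2019) and Faury et al. (2020). We prove the version we need, and claim as new only the resulting proof for the Firth-penalized estimator.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supporting Information (SI, Section 6).

## 2 Model

### 2.1 Model statement

We observe covariates $X_i\in\mathbb R^p$ and outcomes $Y_i\in\mathbb R^J_{\ge0}$ for $i=1,\dots,n$, where $J\ge2$. Each sample has an unobserved scaling $Z_i\in\mathbb R$. Dropping the index $i$ for a generic observation, the model is

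$$
\log \mathbb E[Y_j\mid X,Z]=Z+X^T\beta^j,\qquad j=1,\dots,J. \tag{1}
$$

The matrix $\beta\in\mathbb R^{p\times J}$ has columns $\beta^j$ and rows $\beta_k$. Category scalings are absorbed by the intercept.

### 2.2 Parameter identifiability

Adding the same vector to every column of $\beta$ can be offset by changing $Z$. We therefore set $\beta^J=0$ and stack the other columns into $\theta\in\mathbb R^d$, where $d=p(J-1)$. The estimands are the centered log fold changes $\beta_{kj}-g(\beta_k)$. They do not depend on this normalization when $g(b+c\mathbf 1)=g(b)+c$, as holds for a mean or a smoothed median.

Define $x_j\in\mathbb R^d$ by $x_j^T\theta=X^T\beta^j$. For $j<J$, the vector $x_j$ has $X$ in block $j$ and zeros elsewhere, and $x_J=0$. Let $\tilde X$ be the $J\times d$ matrix with rows $x_j^T$. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\mathrm{Id}$ for an identity matrix.

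## 3 Estimation

Put $N_i=\sum_jY_{ij}$ and $\pi_{ij}(\theta)=e^{x_{ij}^T\theta}/\sum_l e^{x_{il}^T\theta}$. Up to a constant, the profile log likelihood of Clausen et al. (2024) is $\ell_n(\theta)=\sum_{i,j}Y_{ij}\log\pi_{ij}(\theta)$. Its score is

$$
\nabla\ell_n(\theta)=\sum_i\tilde X_i^T\{Y_i-N_i\pi_i(\theta)\},
$$

and its information matrix is

$$
I_n(\theta)=-\nabla^2\ell_n(\theta)=\sum_iN_i\,\tilde X_i^T\{\operatorname{diag}\pi_i(\theta)-\pi_i(\theta)\pi_i(\theta)^T\}\tilde X_i .
$$

Each summand is $N_i$ times the covariance matrix of $x_{ij}$ when $j$ is drawn from $\pi_i(\theta)$. A variance is the least mean squared distance to a constant, so

$$
v^TI_n(\theta)v=\sum_iN_i\,\min_{c\in\mathbb R}\sum_j\pi_{ij}(\theta)\,(x_{ij}^Tv-c)^2. \tag{2}
$$

Adding the penalty of Firth (1993) gives

$$
Q_n(\theta)=\ell_n(\theta)+\tfrac12\log\det I_n(\theta).
$$

The maximum penalized likelihood estimator (MPLE) $\hat\theta_n$ is any measurable choice of maximizer of $Q_n$ over $\mathbb R^d$, defined arbitrarily if there is none. We write $\hat\beta$ for its matrix form.

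## 4 Asymptotic properties

We first linearize the penalized score. The linearization is exact, holds on all of $\mathbb R^d$, and involves no probability.

**Lemma 1.** *Suppose that $I_n(\theta_0)$ is positive definite and that $|x_{ij}-x_{il}|\le L$ for all $i,j,l$. Let $S_n=\nabla\ell_n(\theta_0)$. Then $Q_n$ is finite and smooth on $\mathbb R^d$, and for every $h\in\mathbb R^d$,*

$$
\nabla Q_n(\theta_0+h)=S_n+a_n(h)-B_n(h)\,h, \tag{3}
$$

*where $B_n(h)$ is symmetric and*

$$
|a_n(h)|\le \frac{dL}{2},\qquad \frac{I_n(\theta_0)}{1+L|h|}\preceq B_n(h)\preceq e^{L|h|}I_n(\theta_0). \tag{4}
$$

We apply the lemma at the true parameter, under two assumptions.

**Assumption 1.** *The triples $(X_i,Y_i,Z_i)$ are i.i.d. with bounded support and satisfy (1) with parameter $\beta^{(0)}$, whose vector form is $\theta_0$.*

**Assumption 2.** *$\mathbb E[XX^T]$ is positive definite.*

Assumption 1 is that of Clausen et al. (2024). Assumption 2 is implied by their condition that $\operatorname{Cov}(X)$ be positive definite, and unlike that condition it allows an intercept. We do not need their third assumption, which places $\beta^{(0)}$ in a compact set. The theorems below are numbered to match theirs.

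**Theorem 1.** *Under Assumptions 1 and 2, almost surely $Q_n$ attains its maximum for all large $n$, and all its stationary points lie within a distance $r_n\to0$ of $\theta_0$. In particular, $\hat\theta_n\to\theta_0$ almost surely.*

To describe the limiting law, write $\pi=\pi(\theta_0)$ and

$$
s=\tilde X^T(Y-N\pi),\qquad D=\mathbb E[ss^T],\qquad \mathcal I=\mathbb E[I_1(\theta_0)].
$$

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal I$ is positive definite and*

$$
\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}s_i+o_p(1)\ \xrightarrow{\mathcal D}\ \mathcal N(0,\Sigma),\qquad \Sigma=\mathcal I^{-1}D\,\mathcal I^{-1}.
$$

*The matrix $\Sigma$ is positive definite if and only if $D$ is. This holds whenever the null space of $\operatorname{Var}(Y\mid X,Z)$ is almost surely contained in the span of $\mathbf 1$.*

The last condition covers every nonsingular conditional covariance, as well as the multinomial covariance. Clausen et al. (2024) assert that $\Sigma$ is positive definite with no such condition. That clause is false as stated.

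***Example 1:*** *Let $p=1$, $J=2$, $Z=0$ and $\beta^{(0)}=0$. Let $X$ be uniform on $\{-1,1\}$ and let $Y=(1,1)^T$ always. All three assumptions of Clausen et al. (2024) hold. However, $s=0$, so $\sqrt n\,\hat\theta_n\to0$ in probability and $\Sigma=0$.*

The main result, on centered log fold changes, needs no nondegeneracy condition.

**Theorem 3.** *Fix $k$ and $j$, and let $g:\mathbb R^J\to\mathbb R$ be differentiable at $\beta_k^{(0)}$. Put $\hat\gamma_n=\hat\beta_{kj}-g(\hat\beta_k)$ and $\gamma_0=\beta^{(0)}_{kj}-g(\beta^{(0)}_k)$. Under Assumptions 1 and 2, $\hat\gamma_n\to\gamma_0$ almost surely and*

$$
\sqrt n(\hat\gamma_n-\gamma_0)\xrightarrow{\mathcal D}\mathcal N(0,H^T\Sigma H),
$$

*where $H$ is the gradient of $\theta\mapsto\beta_{kj}-g(\beta_k)$ at $\theta_0$.*

For completeness we also treat efficiency, which plays no part in Theorems 1–3. Put

$$
m=\mathbb E[N\mid X,Z],\qquad V=m(\operatorname{diag}\pi-\pi\pi^T).
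$$

Given $X$ and the parameter, $m$ and $Z$ determine each other, and (1) reads $\mathbb E[Y\mid X,m]=m\pi$. Let $P_0$ be the law of $(X,m,Y)$. A *submodel with score $u$* is a family of laws $P_t$, for $t$ near $0\in\mathbb R^d$, such that

$$
\mathbb E_t[Y\mid X,m]=m\,\pi(\theta_0+t),\qquad dP_t/dP_0=1+u^Tt+O(|t|^2),
$$

with $u$ bounded and the remainder uniform.

An estimator $T_n$ is *asymptotically linear* if $\sqrt n(T_n-\theta_0)=n^{-1/2}\sum_i\psi_i+o_p(1)$ for a square-integrable influence function $\psi$ with mean zero. An efficiency statement must exclude competitors such as the constant $T_n=\theta_0$. We call $T_n$ *regular* if, in every submodel,

$$
\mathbb E[\psi u^T]=\mathrm{Id},\quad\text{or equivalently}\quad \mathbb E_t\psi=t+O(|t|^2). \tag{5}
$$

This is the usual influence function form of regularity (Newey, 1990). The class includes the linear competitors of McCullagh (1983), to which the proof of Clausen et al. (2024) refers. Those have $\psi=A(X,m)(Y-m\pi)$ with $\mathbb E[AV\tilde X]=\mathrm{Id}$, and they satisfy (5) because $V\tilde X$ is the derivative of $m\pi(\theta)$ at $\theta_0$.

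**Theorem 4.** *Under Assumptions 1 and 2, suppose that $\operatorname{Var}(Y\mid X,Z)$ equals $\phi\operatorname{diag}(m\pi)$ or $\phi V$ for a constant $\phi$. Then $\hat\theta_n$ is regular, $\Sigma=\phi\,\mathcal I^{-1}$, and every regular asymptotically linear estimator has $\operatorname{Var}(\psi)\succeq\Sigma$.*

Hahn (1997) and Verdier (2018) give related efficiency results for the unpenalized estimator.

## 5 Discussion

Theorems 1–3 follow from two uses of identity (3). Taking its inner product with $h$ confines the stationary points to a shrinking ball, and solving it for $h$ gives the limiting law. Since the bounds (4) hold for all $h$, we need neither a preliminary restriction to a compact set nor convergence of the criterion at any parameter other than $\theta_0$.

The argument has two further benefits. First, it applies unchanged to any measurable choice of stationary point, which is what an iterative algorithm seeks. Second, the proofs of Theorems 1–3 use bounded support only to ensure that $X$ is bounded and $\mathbb E|Y|^2<\infty$. They therefore cover Poisson and zero-inflated negative binomial outcomes with finite second moments, which bounded support excludes.

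As in the original results, $p$ and $J$ are fixed and the samples are independent. We do not address a growing number of taxa or the small-sample behavior of tests.

## 6 SI: Proofs of asymptotic results

**Proof of Lemma 1.** For any $\theta$ and $h$,

$$
\frac{\pi_{ij}(\theta)}{\pi_{ij}(\theta+h)}=\sum_l\pi_{il}(\theta)\,e^{(x_{il}-x_{ij})^Th}\in\big[e^{-L|h|},\,e^{L|h|}\big].
$$

Inserting these bounds into (2) gives

$$
e^{-L|h|}I_n(\theta)\preceq I_n(\theta+h)\preceq e^{L|h|}I_n(\theta). \tag{6}
$$

Thus $I_n$ is positive definite everywhere, and $Q_n$ is smooth. Taking determinants in (6) shows that $\frac12\log\det I_n$ is Lipschitz with constant $dL/2$. Its gradient at $\theta_0+h$, which we call $a_n(h)$, therefore has norm at most $dL/2$.

The fundamental theorem of calculus gives (3) with $B_n(h)=\int_0^1I_n(\theta_0+th)\,dt$. The bounds on $B_n(h)$ follow from (6), since $\int_0^1e^{-tb}\,dt=(1-e^{-b})/b\ge1/(1+b)$ for $b>0$. ∎

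**Proof of Theorem 1.** By (1), $\mathbb E[Y\mid X,Z]=m\pi$ with $m=\mathbb E[N\mid X,Z]>0$. Hence $\mathbb E[s\mid X,Z]=0$.

If $v^T\mathcal Iv=0$, then (2) and the positivity of $m$ and $\pi$ force the numbers $x_j^Tv$ to be almost surely equal to one another, and so equal to $x_J^Tv=0$. Each block of $v$ is then almost surely orthogonal to $X$, and Assumption 2 gives $v=0$. Thus $\mathcal I$ is positive definite.

Since $X$ is bounded, one constant $L$ serves in Lemma 1 for all $n$. Let $\lambda_n$ be the least eigenvalue of $I_n(\theta_0)$. By the strong law of large numbers, almost surely $S_n/n\to0$ and $I_n(\theta_0)/n\to\mathcal I$. On this event, $\lambda_n>0$ for large $n$ and

$$
\rho_n:=\frac{|S_n|+dL/2}{\lambda_n}\to0 .
$$

For $h\neq0$, (3) and (4) give

$$
\frac{h^T}{|h|}\nabla Q_n(\theta_0+h)\le\lambda_n\Big(\rho_n-\frac{|h|}{1+L|h|}\Big). \tag{7}
$$

Once $L\rho_n<1$, the right side is negative whenever $|h|>r_n:=\rho_n/(1-L\rho_n)$. So outside the closed ball of radius $r_n$ about $\theta_0$, the function $Q_n$ has no stationary point and decreases along every ray from $\theta_0$. Its maximum over that ball is therefore a global maximum, and $r_n\to0$. ∎

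**Proof of Theorem 2.** Let $\hat h=\hat\theta_n-\theta_0$. Almost surely $\hat h\to0$, so (4) squeezes $B_n(\hat h)/n$ between two sequences that converge to $\mathcal I$. For large $n$, the left side of (3) vanishes at $\hat h$. Solving for $\hat h$,

$$
\sqrt n\,\hat h=\Big(\frac{B_n(\hat h)}{n}\Big)^{-1}\frac{S_n+a_n(\hat h)}{\sqrt n}.
$$

Here $|a_n(\hat h)|\le dL/2$, and $S_n/\sqrt n=n^{-1/2}\sum_is_i$ converges in law to $\mathcal N(0,D)$ by the central limit theorem. Slutsky's lemma gives the expansion and the limit.

For the last assertion, note that $v^Ts=w^TY$ with $w=\tilde Xv-(\pi^T\tilde Xv)\mathbf 1$. Hence $v^TDv=\mathbb E[w^T\operatorname{Var}(Y\mid X,Z)\,w]$. Under the null space condition, $v^TDv=0$ makes $w$ almost surely a multiple of $\mathbf 1$. The numbers $x_j^Tv$ are then equal, and $v=0$ as in the previous proof. ∎

**Proof of Theorem 3.** Differentiability gives $\hat\gamma_n-\gamma_0=H^T\hat h+o(|\hat h|)$. Apply Theorems 1 and 2. ∎

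This completes the proof of the main result.

*Remark.* Suppose that $Q_n$ is instead maximized over a compact set $\Omega$ containing $\theta_0$. Integrating (7) along a ray shows that $Q_n(\theta_0+h)\ge Q_n(\theta_0)$ implies $|h|/(1+L|h|)\le2\rho_n$, so this estimator is also consistent. If $\theta_0$ is interior to $\Omega$, the restricted and unrestricted maximizers coincide for large $n$.

**Proof of Theorem 4.** By Theorem 2, the MPLE has influence function

$$
\psi_*=\mathcal I^{-1}s=A(Y-m\pi),\qquad A=\mathcal I^{-1}\tilde X^T(\mathrm{Id}-\pi\mathbf 1^T).
$$

Since $\mathbf 1^TV=0$ and $\mathcal I=\mathbb E[\tilde X^TV\tilde X]$, we have $\mathbb E[AV\tilde X]=\mathrm{Id}$. So the MPLE is regular.

Let $R=Y-N\pi=(\mathrm{Id}-\pi\mathbf 1^T)Y$, which has conditional mean zero. Under either variance assumption,

$$
\mathbb E[YR^T\mid X,m]=\operatorname{Var}(Y\mid X,m)\,(\mathrm{Id}-\mathbf 1\pi^T)=\phi V. \tag{8}
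$$

Hence $\mathbb E[RR^T\mid X,m]=\phi V$, which gives $D=\phi\,\mathcal I$ and $\Sigma=\phi\,\mathcal I^{-1}$. If $\phi=0$ there is nothing more to prove.

Otherwise, let $q_t$ have entries $\pi_j(\theta_0+t)/\pi_j$, and set

$$
dP_t/dP_0=1+R^Tq_t/\phi .
$$

Uniformly on the support, $q_t=\mathbf 1+\tilde Xt-(\pi^T\tilde Xt)\mathbf 1+O(|t|^2)$. Since $R$ is bounded and $R^T\mathbf 1=0$, the density equals $1+s^Tt/\phi+O(|t|^2)$. It is positive for small $t$ and has conditional mean one given $(X,m)$. By (8) and $\pi^Tq_t=1$,

$$
\mathbb E_t[Y\mid X,m]=m\pi+Vq_t=m\,\pi(\theta_0+t).
$$

So $P_t$ is a submodel with score $s/\phi$. For any regular estimator, (5) now gives $\mathbb E[\psi\psi_*^T]=\phi\,\mathcal I^{-1}=\Sigma$. Therefore

$$
\operatorname{Var}(\psi)-\Sigma=\operatorname{Var}(\psi-\psi_*)\succeq0. \qquad\blacksquare
$$
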